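\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\def\R{\mathbb R}\def\E{\mathbb E}\def\hE{\widehat{\mathbb E}}
\def\P{\mathbb P}\def\<{\langle}\def\>{\rangle}\def\de{{\rm d}}
\def\cN{\mathcal N}\def\cH{\mathcal H}\def\cS{\mathcal S}
\def\cL{\mathcal L}\def\cG{\mathcal G}\def\cE{\mathcal E}
\def\hK{\widehat{\mathcal K}}\def\hmu{\widehat\mu}\def\hpi{\widehat\pi}
\def\sft{\mathsf t}\def\sfs{\mathsf s}\def\sfz{\mathsf z}\def\sfr{\mathsf r}
\def\tG{\mathsf t_{\rm G}}\def\proj{\mathsf P}\def\sT{{\mathsf T}}
\def\op{{\rm op}}\def\pgen{\widehat\pi_{\rm gen}}\def\He{{\rm He}}
\def\bx{\bm x}\def\by{\bm y}\def\bz{\bm z}\def\bu{\bm u}\def\bv{\bm v}
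\def\bw{\bm w}\def\bb{\bm b}\def\be{\bm e}\def\bmm{\bm m}
\def\bA{\bm A}\def\bB{\bm B}\def\bC{\bm C}\def\bD{\bm D}\def\bG{\bm G}
\def\bI{\mathbf I}\def\bM{\bm M}\def\bQ{\bm Q}\def\bU{\bm U}
\def\bW{\bm W}\def\bY{\bm Y}\def\bSigma{\bm\Sigma}\def\bPsi{\bm\Psi}
\def\bPhi{\bm\Phi}\def\hf{\widehat{\bm f}}\def\hS{\widehat{\bm S}}
\DeclareMathOperator{\KL}{KL}\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Tr}{Tr}\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\title{The onset of non-Gaussian generation\\
for lazily trained diffusion models at polynomial sample sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion model whose score is learned by gradient flow with an inner-product
kernel is known to generate asymptotically Gaussian samples when the sample size
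$n$ is proportional to the dimension $d$, the training time is below $d^{7/6}$,
and the kernel has no terms of degree $0$, $2$, $3$ or $4$. We find the training
time at which Gaussian generation first fails, for polynomial sample sizes and
without these vanishing conditions. Let $k\ge2$ be the lowest nonlinear degree of
the kernel and let
$\tG\asymp\min\{\sqrt{nd^{k-1}},\,d^{\lceil k/2\rceil+1/2}\}$. For log-Sobolev
data and non-polynomial kernels, the reverse process trained for time $\sft$ is
within Kullback--Leibler divergence $O(\sft^2/\tG^2+1/d)$ of a Gaussian process.
Conversely, when $n$ exceeds a large multiple of $\tG$, there are product data
distributions for which the generated law at time $\eta\tG$, with $\eta$ a small
constant, is at total variation distance $\Theta(\eta)$ from the set of all
Gaussian laws. For $k=5$ the exponent $7/6$ becomes $7/2$, uniformly in $n$, and
$7/2$ is optimal. For kernels with a quadratic term, Gaussian generation already
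fails at $\sft\asymp n\asymp d$, even on Gaussian data. Finally, the samples are
Gaussian again at polynomial training times $\sft\gg n^2$.
\end{abstract}

\tableofcontents

\section{Introduction}

A diffusion model~\cite{SSK21} turns $n$ samples from an unknown law $\pi_0$ on
$\R^d$ into a sampler by learning to remove noise. At diffusion time $t$, a data
point $\bx$ is observed through
\begin{equation}\label{eq:noising}
 \bu=\rho_t\bx+\sigma_t\bz,\qquad \rho_t:=e^{-t},\quad
 \sigma_t:=\sqrt{1-e^{-2t}},\quad \bz\sim\cN(0,\bI_d).
\end{equation}
Regressing $-\bz$ on $\bu$, which is called denoising score
matching~\cite{Vin11}, gives an estimate of the score of $\bu$. New samples are
produced by a reverse-time SDE whose drift is built from these estimates. If the
regression is solved exactly, the sampler returns noisy copies of the training
points. What it returns in practice is therefore decided by the model class and
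by the length of training.

We study this question for gradient flow with a kernel $h(\<\bx,\bx'\>/d)$, the
usual model of a wide network in the lazy regime~\cite{JGH18}. Such a model first
learns an affine score, and an affine score generates a Gaussian law. We ask how
much data and how much training are needed before a generated sample can be told
apart from a Gaussian vector.

\subsection{The lessons from the proportional regime}

Latourelle-Vigeant, Chewi, Pooladian, Sous and Misiakiewicz~\cite{LCPSM26}
analyzed this model for log-Sobolev data. Their main result
\cite[Theorem~4]{LCPSM26} compares the path law $\widehat\P$ of the sampler,
trained for time $\sft$, with the law $\P_{\rm lin}$ of a linear SDE. For every
$\epsilon>0$,
\begin{equation}\label{eq:old}
 \KL(\P_{\rm lin}\,\|\,\widehat\P)\le
 d^{\epsilon}\,\sft^2d^{-5}\bigl(1+\sft^2+\sft^4d^{-2}\bigr)
\end{equation}
with high probability. This ``Gaussian barrier'' comes with three restrictions.
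\begin{description}
\item[Sample size.] It is proved for $n\asymp d$. Polynomial sample sizes are the
first open direction listed in~\cite[Section~5]{LCPSM26}, where non-Gaussian
corrections are predicted to appear as $n$ grows.
\item[Kernel.] It requires $h(0)=h''(0)=h'''(0)=h^{(4)}(0)=0$. This excludes, for
instance, $h=\exp$ and $h=\sinh$.
\item[Training time.] The bound vanishes only for $\sft\le d^{7/6-\epsilon}$.
\end{description}
No converse is given there, so it was not known which of these restrictions
reflect the behavior of the sampler.

\subsection{Summary of main results: where the Gaussian barrier ends}

Write $h(x)=\sum_j\alpha_jx^j$. The results depend on the kernel through
\begin{equation}\label{eq:kqr}
 k:=\min\{j\ge2:\alpha_j>0\},\qquad q:=\lceil k/2\rceil,\qquad
 r:=2q+2-k=\begin{cases}2,&k\text{ even},\\3,&k\text{ odd}.\end{cases}
\end{equation}
Define
\begin{equation}\label{eq:tG}
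 V:=\sqrt{1+\frac{d^r}{n}},\qquad
 \tG:=\frac{d^{q+1/2}}{V}\asymp\min\bigl\{\sqrt{nd^{k-1}},\,d^{q+1/2}\bigr\},
 \qquad \beta_k:=\min\bigl\{k-1,\,q+\tfrac12\bigr\}.
\end{equation}
Note that $n\gtrsim\tG$ exactly when $n\gtrsim d^{\beta_k}$. The first values are
as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|ccccc}
$k$&2&3&4&5&6\\\hline
order of $\tG$&$\sqrt{nd}\wedge d^{3/2}$&$\sqrt{nd^2}\wedge d^{5/2}$&
$\sqrt{nd^3}\wedge d^{5/2}$&$\sqrt{nd^4}\wedge d^{7/2}$&
$\sqrt{nd^5}\wedge d^{7/2}$\\
$\beta_k$&$1$&$2$&$5/2$&$7/2$&$7/2$
\end{tabular}
\end{center}
In this summary $n\gtrsim d$, both $n$ and $\sft$ are at most polynomial in $d$,
and $h$ is not a polynomial. Polynomial kernels are covered on a shorter range of
times.

\begin{description}
\item[Pathwise linearization at every sample size.] The sampler is within KL
divergence $O(\sft^2/\tG^2+1/d)$ of a Gaussian process for $\sft\le c\tG$.
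Moreover, the divergence vanishes for $\sft=o(d^{\beta_k})$, whatever the value
of $n$ (Theorem~\ref{thm:upper} and Corollary~\ref{cor:upper}). For $k\ge5$, the
leading term $\sft^6/d^7$ of~\eqref{eq:old} is replaced by
$\sft^2/d^7+\sft/d^4$.

\item[A matching lower bound.] Let $n$ be at least a large multiple of
$d^{\beta_k}$. For product data with a nonzero cumulant of order $r+1$, the law
generated at time $\eta\tG$ is at total variation distance $\Theta(\eta)$ from
the set of all Gaussian laws (Theorem~\ref{thm:lower}). Hence neither $\tG$ nor
$\beta_k$ can be improved. If $h''(0)>0$, the failure occurs in the proportional
regime and on Gaussian data.

\item[Gaussian generation returns.] For every $k$ and $n$, the divergence is
$O(n/\sqrt{\sft}+1/d)$. Among polynomial training times, non-Gaussian samples can
thus occur only in the window $\tG\lesssim\sft\lesssim n^2$.
\end{description}

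The formula for $\tG$ has a simple reading. Along the sampling trajectory, the
first non-affine term acquired by the drift has degree $r$. Its coefficient is
roughly $\sft d^{-q-1}$ times the empirical cumulant tensor of order $r+1$. For
product data this tensor has squared norm of order $d+d^{r+1}/n$, the sum of a
population part and a sampling error. The product has norm of order one when
$\sft\asymp\tG$.

\subsection{Related work}

The closest work is~\cite{LCPSM26}. We use its model, its Girsanov comparison
along a Gaussian path, and its idea of fitting flat polynomial bumps around the
training points. Its analysis rests on an operator version of El Karoui's
linearization~\cite{ElK10}, whose error is multiplied by powers of the training
time. We do not approximate the kernel operator. We project the trained drift on
affine maps under the current Gaussian marginal. This device is the classical
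statistical linearization~\cite{RS90}, and KL bounds on path space for Gaussian
approximations of SDEs appear in~\cite{ACOS07,SS17}. Girsanov bounds for
diffusion samplers are standard~\cite{CCL23}.

In supervised learning, the polynomial regime of inner-product kernels is
described in~\cite{GMMM21,MMM22}. For score matching, Urfin, Bonnaire, Biroli and
M\'ezard~\cite{UBBM26} obtain the spectrum of the Gram matrix at polynomial sample
sizes, with finitely many noise draws per sample, and read off a hierarchy of
training times; see also~\cite{BUBM25}. Bardone, Merger and Goldt~\cite{BMG26}
and Wang~\cite{Wan26} study how many samples a denoiser needs to learn a hidden
non-Gaussian direction. Wang also treats kernel ridge regression, and uses the
identity between denoising correlations and moment differences, a special case of
which enters our lower bound. These results concern spectra and score estimation
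in the polynomial regime. They do not locate the point at which the generated law
leaves the Gaussian family. That happens when the non-affine part of the score
has squared norm of order $1/d$ per coordinate, too little to affect the limiting
normalized risk.

\subsection{Notation and organization}

The norm $\|\cdot\|$ is the Euclidean norm of a vector and the Frobenius norm of
a tensor, and $\|\cdot\|_\nu$ is the norm of $L^2(\nu)$. For a symmetric tensor
$\bW$, the contraction with a tensor $\bA$ of lower order is $\bW[\bA]$, and
$\Sym$ denotes symmetrization. The times $0<t_0<T$ are fixed. Constants $c,C$,
and those implied by $\lesssim$ and $O(\cdot)$, depend only on $t_0$, $T$, $h$
and the constants in the assumptions. A subscript $R$ allows further dependence
on a parameter $R$. The dimension is always large enough.

Section~\ref{sec:setting} defines the model. Section~\ref{sec:gf} gives two
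estimates on the training trajectory, and Section~\ref{sec:reverse} states the
results on generation. Section~\ref{sec:conclusion} lists what remains open. The
proofs are in the appendices.

\section{Kernel denoising score matching}\label{sec:setting}

\subsection{The data and the model class}

Let $\bx_1,\dots,\bx_n$ be i.i.d.\ from $\pi_0$. A separate denoiser is trained
at each $t\in[t_0,T]$, for a time $\sft_t$.

\begin{assumption}[Polynomial scaling]\label{ass:scaling}
For a fixed integer $L\ge1$ we have $d/L\le n\le d^L$. The schedule
$t\mapsto\sft_t\in[0,d^L]$ is deterministic and piecewise continuous.
\end{assumption}

\begin{assumption}[Data]\label{ass:data}
The law $\pi_0$ is centered, its covariance satisfies $\Tr\bSigma\ge cd$, and it
satisfies a log-Sobolev inequality (LSI) with a constant independent of $d$.
\end{assumption}

\begin{assumption}[Kernel]\label{ass:kernel}
The function $h(x)=\sum_{j\ge0}\alpha_jx^j$ is not affine, $\alpha_j\ge0$,
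$\alpha_1=1$, and $h(x)\le Ce^{Cx}$ for $x\ge0$.
\end{assumption}

Assumption~\ref{ass:data} is that of~\cite{LCPSM26}. By Schoenberg's
theorem~\cite{Sch42}, a continuous $h$ that gives a positive definite kernel in
all dimensions is a power series with nonnegative coefficients. So every
nonlinear kernel allowed in~\eqref{eq:old} satisfies Assumption~\ref{ass:kernel},
with $\alpha_0=0$ and $k\ge5$.

The reproducing kernel Hilbert space $\cH$ of $h(\<\bx,\bx'\>/d)$ consists of the
functions
\begin{equation}\label{eq:rkhs}
 f(\bx)=\sum_{j\ge0}\<\bW_j,\bx^{\otimes j}\>,\qquad
 \|f\|_\cH^2=\sum_{j:\alpha_j>0}\frac{d^j}{\alpha_j}\|\bW_j\|^2<\infty,
\end{equation}
where $\bW_j$ is symmetric and vanishes if $\alpha_j=0$.

\subsection{Kernel operators and gradient flow}

Fix $t$ and drop it from $\rho,\sigma$. Let $\hpi$ be the product of the
empirical measure of the data and $\cN(0,\bI_d)$, with expectation $\hE$. Let
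$\hmu$ and $\mu$ be the laws of $\bu$ in~\eqref{eq:noising} under $\hpi$ and
under $\pi_0\otimes\cN(0,\bI_d)$. The covariance of $\mu$ is
$\bSigma_t:=\rho^2\bSigma+\sigma^2\bI_d$. We call the component
$\cN(\rho\bx_i,\sigma^2\bI_d)$ of $\hmu$ the $i$-th \emph{tube}.

Define $\cS:\cH\to L^2(\hpi)$ by $\cS f=f(\bu)$, and put $\hK:=\cS\cS^*$. For a
unit vector $\bv$, the target is $\sfz_{\bv}:=-\<\bv,\bz\>$ and the training loss
is $\cL_{\bv}(f):=\|\cS f-\sfz_{\bv}\|_{\hpi}^2$. The gradient flow
$\partial_\sft f=-\cS^*(\cS f-\sfz_{\bv})$ started at zero has the solution
\begin{equation}\label{eq:flow}
 f_{\sft,\bv}=\cS^*a_{\sft,\bv},\qquad
 a_{\sft,\bv}:=\int_0^{\sft}e^{-\sfs\hK}\sfz_{\bv}\,\de\sfs,\qquad
 \sfz_{\bv}-\cS f_{\sft,\bv}=e^{-\sft\hK}\sfz_{\bv}.
\end{equation}
This is the flow of~\cite{LCPSM26}, because their target
$\hE[\sfz_{\bv}\mid\bu]$ has the same image under $\cS^*$. The coefficients of
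$f_{\sft,\bv}$ in~\eqref{eq:rkhs} are
\begin{equation}\label{eq:dual}
 \bW_j=\alpha_jd^{-j}\,\hE[a_{\sft,\bv}\,\bu^{\otimes j}].
\end{equation}
Spectral calculus, with $(1-e^{-x})^2\le x$, gives
\begin{equation}\label{eq:trivial}
 \|f_{\sft,\bv}\|_{\hmu}\le1,\qquad \cL_{\bv}(f_{\sft,\bv})\le1,\qquad
 \|a_{\sft,\bv}\|_{\hpi}\le\sft,\qquad \|f_{\sft,\bv}\|_\cH^2\le\sft.
\end{equation}
The solution is linear in $\bv$. The denoiser $\hf_t:\R^d\to\R^d$ is defined by
$\<\bv,\hf_t\>=f_{\sft_t,\bv}$, and the learned score is
$\hS_t:=\hf_t/\sigma_t$.

\section{Learning the score at polynomial sample sizes}\label{sec:gf}

\subsection{Localized bumps and the size of the trajectory}

To follow training beyond time $n$ we use bumps that are flat to high order,
which requires enough nonzero coefficients.

\begin{assumption}[High degrees]\label{ass:high}
Either $h$ is not a polynomial, or $\sup_t\sft_t\le n$.
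\end{assumption}

\begin{proposition}[Norms along the flow]\label{prop:norms}
Under Assumptions~\ref{ass:scaling}--\ref{ass:high}, with probability at least
$1-Cd^{-2}$, for all $t\in[t_0,T]$, all unit $\bv$, and $\sft=\sft_t$,
\[
 \|f_{\sft,\bv}\|_\cH^2\lesssim\sft\wedge n,\qquad
 \cL_{\bv}(f_{\sft,\bv})\lesssim\frac n\sft,\qquad
 \|a_{\sft,\bv}\|_{\hpi}^2\lesssim\sft\,(\sft\wedge n).
\]
\end{proposition}

\subsection{The average slope of the denoiser}

Let $\bPsi_t:=\E_{\hmu}\nabla\hf_t$. Integration by parts in $\bz$ gives
\[
 \<\bv,\bPsi_t\bw\>=-\sigma^{-1}
 \bigl\<\sfz_{\bw},(1-e^{-\sft_t\hK})\sfz_{\bv}\bigr\>_{\hpi},
\]
so $\bPsi_t$ is symmetric and $\|\bPsi_t\|_\op\le1/\sigma$. It is the drift
matrix of~\cite{LCPSM26}, with their linearized operator replaced by $\hK$.

\begin{proposition}[Learning and forgetting the covariance]\label{prop:slope}
In the setting of Proposition~\ref{prop:norms},
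\[
 \|\bPsi_t+\sigma_t\bSigma_t^{-1}\|_\op\lesssim\varepsilon(\sft_t),\qquad
 \|\bPsi_t+\sigma_t^{-1}\bI_d\|_\op\lesssim\sqrt{n/\sft_t},
\]
where
$\varepsilon(\sfs):=\sqrt{d/\sfs}+\sqrt{\sfs/n}+\sqrt{\sfs/d^{q+1/2}}$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:gf}.

\section{Generation: the extent of the Gaussian barrier}\label{sec:reverse}

\subsection{The learned reverse process and its statistical linearization}

We run the sampler in the time $\tau=T-t\in[0,\bar\tau]$, where
$\bar\tau:=T-t_0$:
\begin{equation}\label{eq:sampler}
 \de\by_\tau=\bigl(\by_\tau+2\hS_{T-\tau}(\by_\tau)\bigr)\de\tau
 +\sqrt2\,\de\bB_\tau,\qquad \by_0\sim\cN(0,\bI_d).
\end{equation}
The drift is locally Lipschitz, and a path that explodes is absorbed at $\infty$.
Conditionally on the data, let $\widehat\P$ be the path law and $\pgen$ the law
of $\by_{\bar\tau}$.

For $\gamma=\cN(\bmm,\bC)$, the orthogonal projection of $L^2(\gamma)$ on affine
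functions is
\[
 \proj_\gamma F(\by):=\E_\gamma F+(\E_\gamma\nabla F)(\by-\bmm).
\]
Let $\widetilde\P$ be the law of~\eqref{eq:sampler} with $\hS_{T-\tau}$ replaced
by $\proj_{\gamma_\tau}\hS_{T-\tau}$, where $\gamma_\tau=\cN(\bmm_\tau,\bC_\tau)$
solves
\begin{equation}\label{eq:ode}
 \dot\bmm_\tau=\bmm_\tau+2\E_{\gamma_\tau}\hS_{T-\tau},\qquad
 \dot\bC_\tau=\bG_\tau\bC_\tau+\bC_\tau\bG_\tau^\sT+2\bI_d,\qquad
 \bG_\tau:=\bI_d+2\E_{\gamma_\tau}\nabla\hS_{T-\tau},
\end{equation}
from $(\bmm_0,\bC_0)=(0,\bI_d)$. Then $\widetilde\P$ is the law of a Gaussian
Markov process whose marginal at time $\tau$ is $\gamma_\tau$. That
\eqref{eq:ode} has a solution on $[0,\bar\tau]$ is part of the next theorem.

\subsection{Pathwise linearization}

Three error bounds are available. They are useful for short training, small
samples and long training, respectively:
\[
 \Delta_1(\sft):=(\sft\wedge n)\Bigl(\frac{\sft}{\tG^2}+\frac1{d^{q+1}}\Bigr),
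 \qquad \Delta_2(\sft):=\frac{\sft\wedge n}{d^q},\qquad
 \Delta_3(\sft):=\frac n{\sqrt\sft}+\frac1d.
\]

\begin{theorem}[Pathwise linearization at polynomial sample sizes]
\label{thm:upper}
Suppose that Assumptions~\ref{ass:scaling}--\ref{ass:high} hold, and let
$\Delta:=\sup_{t\in[t_0,T]}\min_{i\le3}\Delta_i(\sft_t)$. There are $c,C>0$ such
that if $\Delta\le c$, then with probability at least $1-Cd^{-2}$ the
system~\eqref{eq:ode} has a solution on $[0,\bar\tau]$ and
\begin{equation}\label{eq:main}
 \KL(\widetilde\P\,\|\,\widehat\P)\le C\Delta.
\end{equation}
Moreover, for all $\tau$,
\begin{equation}\label{eq:main2}
 \|\bmm_\tau\|\le C,\qquad C^{-1}\bI_d\preceq\bC_\tau\preceq C\bI_d,\qquad
 \|\E_{\gamma_\tau}\nabla\hf_{T-\tau}-\bPsi_{T-\tau}\|_\op
 \le C(\sqrt\Delta+d^{-1/2}).
\end{equation}
If Assumption~\ref{ass:high} is replaced by $h(0)=0$ and $\sup_t\sft_t\le nd$,
the assertions up to~\eqref{eq:main} hold with $\Delta:=\sup_t\sft_t/d^q$.
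\end{theorem}

The proof is in Appendix~\ref{app:upper}. By Pinsker's inequality,
\eqref{eq:main} gives $\TV(\pgen,\gamma_{\bar\tau})\lesssim\sqrt\Delta$.

\begin{corollary}\label{cor:upper}
Under Assumptions~\ref{ass:scaling}--\ref{ass:high}, let $\sft:=\sup_t\sft_t$.
Then
\[
 \Delta\lesssim\min\Bigl\{\frac{\sft^2}{\tG^2}+\frac1d,\ \
 \frac{\sft^2}{d^{2q+1}}+\frac{\sft}{d^{k-1}}+\frac{\sft}{d^{q+1}},\ \
 \frac n{d^q}\Bigr\}.
\]
In particular $\KL(\widetilde\P\,\|\,\widehat\P)\to0$ in probability if
$\sft=o(\tG)$, or $\sft=o(d^{\beta_k})$, or $n=o(d^q)$. The same holds if
$\inf_t\sft_t/n^2\to\infty$.
\end{corollary}

\begin{proof}
For the first bound use
$\sft/d^{q+1}\le d^{-1/2}\sft/\tG\le\sft^2/\tG^2+1/d$ in $\Delta_1$. For the
second use $\tG^{-2}=d^{-2q-1}+(nd^{k-1})^{-1}$. The remaining claims come from
$\Delta_2$ and $\Delta_3$.
\end{proof}

Proposition~\ref{prop:slope} and~\eqref{eq:main2} identify the Gaussian on both
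sides of the window. By Gr\"onwall's inequality, $\bC_\tau$ is within $o(1)$ in
operator norm of the covariance produced by the score $-\bSigma_t^{-1}\by$ when
$d\ll\sft_t\ll n\wedge\tG$ uniformly in $t$. When $\sft_t\gg n^2$, the same holds
with the pure-noise score $-\by/\sigma_t^2$.

\begin{remark}[Comparison with~\eqref{eq:old}]
Take $n\asymp d$, $h(0)=0$ and $k\ge5$. At $\sft\asymp d$ the bound
\eqref{eq:old} is $d^{\epsilon-1}$, whereas $\Delta_1\lesssim d^{-3}$. For
polynomial $h$, the last sentence of Theorem~\ref{thm:upper} extends the range of
times from $d^{7/6}$ to order $d^2$. Our comparison process differs from
$\P_{\rm lin}$, and our failure probability is polynomially small where theirs is
stretched exponential. Whenever~\eqref{eq:old} tends to zero, Pinsker's inequality
and the triangle inequality show that $\TV(\P_{\rm lin},\widetilde\P)\to0$.
\end{remark}

\subsection{The onset of non-Gaussian generation}

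The lower bound concerns the output of the sampler alone. It holds against every
Gaussian law, including those chosen after seeing the data.

\begin{theorem}[Sharpness]\label{thm:lower}
Suppose that Assumptions~\ref{ass:scaling} and~\ref{ass:kernel} hold. Let
$\pi_0=\nu^{\otimes d}$, where $\nu$ is a fixed law on $\R$ with mean zero and
variance one that satisfies an LSI. Assume that $n\le d^r$ or that the cumulant
$\kappa$ of $\nu$ of order $r+1$ is nonzero. There are $\eta_0,c,C>0$, which may
also depend on $\nu$, with the following property. Fix $\eta\in(0,\eta_0]$, let
$n\ge\eta^{-4}d^{\beta_k}$, and let $\sft_t\equiv\eta\tG$. Then for large $d$,
with probability at least $1-Cd^{-2}$,
\[
 c\,\eta\ \le\ \inf_{\gamma\ \mathrm{Gaussian}}\TV(\pgen,\gamma)\ \le\ C\eta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. We point out three consequences.
\begin{itemize}
\item[(a)] For $n=\lceil\eta_0^{-4}d^{\beta_k}\rceil$ we have
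$\tG\asymp d^{\beta_k}$. So for every non-polynomial kernel, $d^{\beta_k}$ is the
exact order of the training time up to which the Gaussian barrier holds for all
sample sizes and all log-Sobolev data.
\item[(b)] If $h''(0)>0$, the theorem applies to $\pi_0=\cN(0,\bI_d)$ with $n/d$
a large constant and $\sft\asymp d$. If $h''(0)=0$, then $q\ge2$ and
Corollary~\ref{cor:upper} applies to $n\asymp d$. Of the four vanishing
conditions behind~\eqref{eq:old}, only $h''(0)=0$ is needed for a non-polynomial
kernel, and it cannot be dropped.
\item[(c)] For $n>d^r$, the statistic that separates $\pgen$ from the Gaussian
family is a truncation of the skewness ($k$ even) or excess kurtosis ($k$ odd)
summed over coordinates, and its shift has the sign of $\kappa$. This is a first
non-Gaussian correction of the kind predicted in~\cite{LCPSM26}. For $n\le d^r$
the statistic is built from the empirical moment tensor, and what it detects is
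sampling noise of the training set.
\end{itemize}

\section{Conclusion and future directions}\label{sec:conclusion}

A lazily trained diffusion model generates Gaussian samples until the training
time reaches $\tG$. With enough data it can leave the Gaussian family at that
time, and it is back in that family at polynomial times beyond $n^2$. The
following questions are not settled here.
\begin{enumerate}
\item[(1)] \emph{Inside the window.} Theorem~\ref{thm:lower} describes the onset
only. We do not describe $\pgen$ for $\tG\ll\sft\lesssim n^2$, and we do not
claim that $n^2$ is the true end of the window.
\item[(2)] \emph{The critical sample size.} The barrier holds at all polynomial
times if $n=o(d^q)$, and it can fail if $n\ge Cd^{\beta_k}$. These thresholds
agree for $k=3$. For $k\ge4$ they differ by a factor $\sqrt d$.
\item[(3)] \emph{Polynomial kernels.} Our upper bounds cover them only for
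$\sft\le n$, or for $\sft\le nd$ when $h(0)=0$.
\end{enumerate}

\appendix

\section{Technical preliminaries}\label{app:prelim}

Throughout the appendices $J:=4L+2q+4$. We write $f^{>J}$ and $h_{>J}$ for the
parts of degree greater than $J$ of $f\in\cH$ and of $h$. For $R\ge1$ let
\[
 \cG_R:=\{\cN(\bmm,\bC):\|\bmm\|\le R,\ R^{-1}\bI_d\preceq\bC\preceq R\bI_d\}.
\]
By~\eqref{eq:rkhs}, and by Gaussian integration by parts (in $\bz$, when $\nu$ is
$\mu$ or $\hmu$), we have for fixed $s$
\begin{equation}\label{eq:basic}
 \|\bW_j\|\le\sqrt{\alpha_j}\,d^{-j/2}\|f\|_\cH,\qquad
 \|\E_\nu\nabla^sf\|\lesssim\|f\|_\nu\quad\text{for }\nu\in\{\mu,\hmu\}.
\end{equation}
The second bound holds with $\lesssim_R$ for $\nu\in\cG_R$.

\subsection{Polynomials under a logarithmic Sobolev inequality}

Let $\nu$ satisfy an LSI with constant $R$ and have mean of norm at most $R$.
This covers $\cG_R$, and it covers $\pi_0$ and $\mu$ with $R=O(1)$. In this
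subsection constants depend on $R$ and on the degrees involved. We use standard
consequences of the LSI~\cite[Chapter~5]{BGL14}: tensorization, Gaussian
concentration of Lipschitz functions, and the Poincar\'e inequality. For
independent $\bx,\bx'\sim\nu$ and fixed $p,b$, they give
$\|\<\bx,\bx'\>\|_{L^p}\lesssim\sqrt d$ and $\E e^{b\|\bx\|^2/d}\lesssim1$. For
tensor-valued polynomials $F$ they give
\begin{equation}\label{eq:poincare}
 \|F-\E F\|_{L^p(\nu)}\lesssim\|\nabla F\|_{L^p(\nu)},\qquad p\in\{2,4\},
\end{equation}
where the case $p=4$ follows by applying the Poincar\'e inequality to
$\|F-\E F\|^2$. As in~\cite{AW15}, we iterate~\eqref{eq:poincare} when several
derivatives have mean zero. Part~(a) below refines \cite[Lemma~2]{LCPSM26} in odd
degrees, by the same induction.

\begin{lemma}\label{lem:moments}
Let $\bM_j:=\E_\nu\bx^{\otimes j}$.
\begin{itemize}
\item[(a)] For symmetric $\bW$ of order $j$,
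$\E_\nu\<\bW,\bx^{\otimes j}\>^2\lesssim d^{\lfloor j/2\rfloor}\|\bW\|^2$. Hence
$\|\bM_j\|\lesssim d^{\lfloor j/2\rfloor/2}$.
\item[(b)] If $\nu$ is centered and $p\ge1$, there are numbers $c_j>0$, depending
only on $j$, such that
\begin{align*}
 \bM_{2p}&=c_{2p}\Sym(\bM_2^{\otimes p})+O(d^{(p-1)/2}),\\
 \bM_{2p+1}&=c_{2p+1}\Sym(\bM_3\otimes\bM_2^{\otimes(p-1)})+O(d^{(p-1)/2}).
\end{align*}
\item[(c)] For $f\in\cH$, $\|f^{>J}\|_\nu\lesssim d^{-J/4}\|f\|_\cH$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\lambda_j$ be the supremum of the left side over $\|\bW\|=1$. Then
$\lambda_0,\lambda_1\lesssim1$. For $j\ge2$ put
$\varphi_i:=\<\bW[\be_i],\bx^{\otimes(j-1)}\>$. By~\eqref{eq:poincare},
$\Var\<\bW,\bx^{\otimes j}\>\lesssim\sum_i\E\varphi_i^2\le\lambda_{j-1}$ and
$\sum_i\Var\varphi_i\lesssim\lambda_{j-2}$. The mean of
$\<\bW,\bx^{\otimes j}\>$ is
\[
 \sum_i\E x_i\,\E\varphi_i+\sum_i\Cov(x_i,\varphi_i)
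 =O\bigl(\sqrt{\lambda_{j-1}}+\sqrt{d\lambda_{j-2}}\bigr).
\]
So $\lambda_j\lesssim\lambda_{j-1}+d\lambda_{j-2}$, which proves (a).

(b) There is nothing to prove for $p=1$. Let $j\ge3$, let $\bW$ be a symmetric
unit tensor of order $j+1$, and put $\varphi_i:=\<\bW[\be_i],\bx^{\otimes j}\>$.
Write
\[
 \varphi_i=\text{const}+\<\E\nabla\varphi_i,\bx\>
 +\tfrac12\<\E\nabla^2\varphi_i,\bx^{\otimes2}\>+\chi_i,\qquad \E\chi_i=0.
\]
Since $\E\bx=0$, the gradient and Hessian of $\chi_i$ have mean zero. By
\eqref{eq:poincare} and (a),
$\sum_i\E\chi_i^2\lesssim\sum_i\E\|\nabla^3\varphi_i\|^2
\lesssim d^{\lfloor(j-3)/2\rfloor}$. Insert this expansion in
$\<\bW,\bM_{j+1}\>=\sum_i\E[x_i\varphi_i]$. The Cauchy--Schwarz inequality gives
\[
 \bM_{j+1}=\Sym\Bigl(j\,\bM_2\otimes\bM_{j-1}
 +\tbinom j2\bM_3\otimes\bM_{j-2}\Bigr)
 +O\bigl(d^{\lfloor(j-1)/2\rfloor/2}\bigr).
\]
For $j+1\in\{2p,2p+1\}$ the error is $O(d^{(p-1)/2})$. If $j+1=2p$, the term with
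$\bM_3$ is of the same size by (a). The claim now follows by induction on $p$,
because $\|\bM_2\|+\|\bM_3\|\lesssim\sqrt d$.

(c) The ratio $\|f^{>J}\|_\nu^2/\|f\|_\cH^2$ is at most the norm of the integral
operator on $L^2(\nu)$ with kernel $h_{>J}(\<\bx,\bx'\>/d)$. Since
\begin{equation}\label{eq:htail}
 |h_{>J}(y)|\le C|y|^{J+1}e^{C|y|},
\end{equation}
the Hilbert--Schmidt norm of this operator is $O(d^{-(J+1)/2})$.
\end{proof}

\subsection{The empirical measure}

Let $\proj_{\rm aff}$ be the orthogonal projection of $L^2(\hpi)$ on the affine
functions of $\bu$, and let $\bar\bx:=n^{-1}\sum_i\bx_i$ and
$\widehat\bSigma:=n^{-1}\sum_i\bx_i\bx_i^\sT$.

\begin{lemma}\label{lem:event}
Under Assumptions~\ref{ass:scaling}--\ref{ass:kernel}, with probability at least
$1-Cd^{-2}$ the following hold for all $t\in[t_0,T]$.
\begin{itemize}
\item[\rm(E1)] For all $i\ne l$, the numbers
$\bigl|\|\bx_i\|^2-\Tr\bSigma\bigr|$ and $|\<\bx_i,\bx_l\>|$ are at most
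$d^{3/4}$, and $\|\bx_i\|_\infty\le d^{1/4}$. Also
$\|\bar\bx\|+\|\widehat\bSigma-\bSigma\|_\op\lesssim\sqrt{d/n}$.
\item[\rm(E2)] For all $f\in\cH$ and $0\le s\le J$,
$\|\E_{\hmu}\nabla^sf-\E_\mu\nabla^sf\|\lesssim d^{-s/2}n^{-1/2}\|f\|_\cH$.
\item[\rm(E3)] For all polynomials $P$ of degree at most $r$,
$\|P\|_{\hmu}\lesssim V\|P\|_\mu$.
\item[\rm(E4)] $\|(1-\proj_{\rm aff})\cS\|_\op^2\lesssim d^{-q-1/2}+n^{-1}$.
\end{itemize}
\end{lemma}

\begin{proof}
(E1) follows from Lipschitz concentration, a union bound, and the usual bounds
for the mean and covariance of a sub-Gaussian sample~\cite[Chapter~4]{Ver18}.

\paragraph*{Proof of (E2).} The growth of $h$ gives $\alpha_j\le C^{j+1}/j!$. By
\eqref{eq:basic}, for a constant $B$ the left side of (E2) is at most
\[
 Cd^{-s/2}\|f\|_\cH\sum_{p\ge1}\frac{B^p}{\sqrt{p!}}\,d^{-p/2}
 \|\E_{\hmu}\bu^{\otimes p}-\E_\mu\bu^{\otimes p}\|.
\]
Expand $(\rho\bx+\sigma\bz)^{\otimes p}$ binomially. Use
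$\binom pl/\sqrt{p!}\le2^p/\sqrt{l!(p-l)!}$ and
$\sum_ly^l/\sqrt{l!}\le\sqrt2e^{y^2}$ to sum over the powers of $\bz$. The series
is then at most a constant times
\[
 \cE:=\sum_{l\ge1}\frac{(2B)^l}{\sqrt{l!}}\,d^{-l/2}
 \Bigl\|\frac1n\sum_i\bx_i^{\otimes l}-\E\bx^{\otimes l}\Bigr\|,
\]
which does not depend on $t$. By independence and Cauchy--Schwarz,
\[
 \E\,\cE\le n^{-1/2}\bigl(2\,\E e^{8B^2\|\bx\|^2/d}\bigr)^{1/2}\lesssim n^{-1/2}.
\]
On the set $\{\max_i\|\bx_i\|\le C\sqrt d\}$, which contains (E1), $\cE$ is an
$O((nd)^{-1/2})$-Lipschitz function of the data. A Lipschitz extension from this
set has median $O(n^{-1/2})$. By concentration it is $O(n^{-1/2})$ with
probability at least $1-Ce^{-cd}$.

\paragraph*{Proof of (E3).} Put $\bA_1(\bx):=\bx$,
$\bA_2(\bx):=\bx^{\otimes2}-\bSigma$ and
$\bA_3(\bx):=\bx^{\otimes3}-3\Sym(\bx\otimes\bSigma)-\E\bx^{\otimes3}$. For
symmetric $\bW$ we have
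$\E_{\pi_0}\nabla^j\<\bW,\bA_s\>=s!\,\bW\,\mathbf 1_{j=s}$. Hence
\begin{equation}\label{eq:appell}
 P=\E_{\pi_0}P+\sum_{s=1}^r\frac1{s!}\<\E_{\pi_0}\nabla^sP,\bA_s\>,
\end{equation}
and $\|\<\bW,\bA_s\>\|_{L^4(\pi_0)}\lesssim\|\bW\|$ by~\eqref{eq:poincare}. So
$\bm\phi:=(\bA_s(\bx))_{1\le s\le r}$ is a centered vector in dimension
$D\asymp d^r$, with bounded fourth moments in all directions and with
$\Cov\bm\phi\preceq K\bI$ for a constant $K$.

We use the case $p=4$ of \cite[Theorem~1]{Tik18}, which implies the following. If
$\bm\xi_1,\dots,\bm\xi_{n'}$ are i.i.d.\ centered isotropic vectors in $\R^D$
with $\sup_{\|\bw\|=1}\E\<\bw,\bm\xi_1\>^4\le B'$, and $n'\ge2D$, then
\[
 \Bigl\|\sum_i\bm\xi_i\bm\xi_i^\sT\Bigr\|_\op
 \le C(B')\bigl(n'+\max_i\|\bm\xi_i\|^2\bigr)
\]
with probability at least $1-1/D$. Take $n'=\max(n,2D)$, adding fresh samples if
needed, and $\bm\xi_i=(\bm\phi_i+\bm g_i)/\sqrt K$ with independent
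$\bm g_i\sim\cN(0,K\bI-\Cov\bm\phi)$. Outside an event of probability $e^{-cd}$
we have $\max_i\|\bm\xi_i\|^2\lesssim d^r$ and
$\|\sum_i\bm g_i\bm g_i^\sT\|_\op\lesssim n'$. Therefore
$\|n^{-1}\sum_{i\le n}\bm\phi_i\bm\phi_i^\sT\|_\op\lesssim V^2$ with probability
at least $1-Cd^{-2}$. By~\eqref{eq:appell},
\[
 \frac1n\sum_iP(\bx_i)^2\lesssim V^2\sum_{s=0}^r\|\E_{\pi_0}\nabla^sP\|^2
\]
for all $P$ of degree at most $r$. Apply this to
$\bx\mapsto P(\rho\bx+\sigma\bz)$ and average over $\bz$. With
$\bar P(\bz):=\E_{\bx}P(\rho\bx+\sigma\bz)$, the right side becomes
$V^2\sum_s(\rho/\sigma)^{2s}\E\|\nabla^s\bar P\|^2$. The Hermite expansion of
$\bar P$ gives $\E\|\nabla^s\bar P\|^2\le r!\,\E\bar P^2\le r!\,\|P\|_\mu^2$.

\paragraph*{Proof of (E4).} For
$P(\bx)=\sum_{l\le J}\<\bW_l,\bx^{\otimes l}\>$ put
$[P]^2:=\sum_ld^l\|\bW_l\|^2$. Let
$\bm\psi:=(d^{-l/2}\bx^{\otimes l})_{l\le J}\mathbf 1_{\|\bx\|\le C\sqrt d}$, so
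that $\|\bm\psi\|^2\le K$ for a constant $K$, and let
$\bm\Gamma:=\bI+n\sqrt d\,\E\bm\psi\bm\psi^\sT$. The matrix Chernoff bound
\cite[Theorem~1.1]{Tro12} says the following. If independent positive
semidefinite $D\times D$ matrices have norm at most $K$, and the expectation of
their sum has norm at most $\lambda$, then their sum has norm at least
$y\ge\lambda$ with probability at most $D(e\lambda/y)^{y/K}$. Apply it to
$\bm\Gamma^{-1/2}\bm\psi_i\bm\psi_i^\sT\bm\Gamma^{-1/2}$, with $D\le d^{J+1}$,
$\lambda=d^{-1/2}$ and $y$ a large constant. On (E1), and outside an event of
probability $d^{-2}$, we get
\[
 \frac1n\sum_iP(\bx_i)^2\lesssim\sqrt d\,\|P\|_{\pi_0}^2+\frac{[P]^2}n
\]
for all $P$ of degree at most $J$. Since
$[P(\rho\,\cdot+\sigma\bz)]\lesssim(1+\|\bz\|/\sqrt d)^J[P]$, averaging over
$\bz$ gives $\|P\|_{\hmu}^2\lesssim\sqrt d\,\|P\|_\mu^2+[P]^2/n$.

Let $\|f\|_\cH=1$, let $g$ be the part of $f$ of degrees $k,\dots,J$, and take
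$P=g-\E_\mu g-\<\E_\mu\nabla g,\cdot\>$. By \eqref{eq:basic},
\eqref{eq:poincare} and Lemma~\ref{lem:moments}(a), we have $[P]\lesssim1$ and
\[
 \|P\|_\mu^2\lesssim\E_\mu\|\nabla^2g\|^2
 \lesssim\sum_{j=k}^Jd^{\lfloor j/2\rfloor-1-j}\lesssim d^{-q-1}.
\]
Thus $\|P\|_{\hmu}^2\lesssim d^{-q-1/2}+1/n$. It remains to show
$\|f^{>J}\|_{\hmu}^2\lesssim1/n$. Split the integral operator of $h_{>J}$ on
$L^2(\hpi)$ into $n\times n$ blocks according to the tubes. By (E1)
and~\eqref{eq:htail}, the diagonal blocks have Hilbert--Schmidt norm $O(1/n)$ and
the others $O(d^{-J/4}/n)$. Schur's test bounds the operator norm by
$O(1/n+d^{-J/4})=O(1/n)$.
\end{proof}

From now on we work on the event of Lemma~\ref{lem:event}. Call $\bu$
\emph{typical} if $\bigl|\|\bu\|^2-\Tr\bSigma_t\bigr|\le d^{4/5}$. By (E1),
atypical points have $\hmu$-measure at most $e^{-d^c}$. By Cauchy--Schwarz, they
contribute at most $e^{-d^{c'}}$ to the $L^2(\hmu)$ norm of a polynomial of
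bounded degree whose coefficients are polynomially bounded in $d$.

\section{Proofs of the gradient flow results}\label{app:gf}

\subsection{Proof of Proposition~\ref{prop:norms}}

For $\sft\le n$ the claims follow from~\eqref{eq:trivial}. Otherwise $h$ is not a
polynomial, and we use a variant of the bumps
of~\cite[Proposition~3]{LCPSM26}. Choose degrees $4L\le j_1<\dots<j_{4L}$ with
$\alpha_{j_e}>0$. Solve the Vandermonde system
$\sum_ec_ej_e^{\,l}=\mathbf 1_{l=0}$ for $0\le l<4L$, and put
$p(y):=\sum_ec_ey^{j_e}$. Then $p(y)$ and $p(1+y)-1$ vanish to order $4L$ at
$y=0$. Define
\[
 b_i(\bx):=p\Bigl(\frac{\<\bx,\bx_i\>}{\rho\|\bx_i\|^2}\Bigr),\qquad
 \theta_i:=\frac\rho\sigma\<\bv,\bx_i\>,\qquad
 f^{\rm loc}:=-\frac{\<\bv,\cdot\>}{\sigma}+\sum_i\theta_ib_i .
\]
By (E1), $\sum_i\theta_i^2\lesssim n$. On tube $l$, the argument of $p$ in $b_i$
equals $\mathbf 1_{i=l}+O(d^{-1/4})$ in every fixed $L^s$ norm. So
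$b_i-\mathbf 1_{i=l}$ has $L^2$ norm $O(d^{-L})$ there. On the same tube,
$f^{\rm loc}(\bu)-\sfz_{\bv}=\sum_i\theta_i(b_i(\bu)-\mathbf 1_{i=l})$. Hence
$\cL_{\bv}(f^{\rm loc})\lesssim n^2d^{-2L}\le n/d^L$. By~\eqref{eq:rkhs},
\[
 \<b_i,b_l\>_\cH=\sum_e\frac{c_e^2}{\alpha_{j_e}}
 \Bigl(\frac{d\,\<\bx_i,\bx_l\>}{\rho^2\|\bx_i\|^2\|\bx_l\|^2}\Bigr)^{j_e},
\]
which is $O(1)$ for $i=l$ and $O(d^{-L})=O(1/n)$ otherwise. So
$\|f^{\rm loc}\|_\cH^2\lesssim d+n\lesssim n$.

By convexity of the loss,
$\partial_\sfs\|f_{\sfs,\bv}-f^{\rm loc}\|_\cH^2
\le\cL_{\bv}(f^{\rm loc})-\cL_{\bv}(f_{\sfs,\bv})$. The loss decreases along the
flow, so for all $\sfs\le d^L$,
\[
 \|f_{\sfs,\bv}-f^{\rm loc}\|_\cH^2+\sfs\,\cL_{\bv}(f_{\sfs,\bv})
 \le\|f^{\rm loc}\|_\cH^2+\sfs\,\cL_{\bv}(f^{\rm loc})\lesssim n.
\]
This proves the first two claims. Finally,~\eqref{eq:flow} gives
$\|a_{\sft,\bv}\|_{\hpi}\le\int_0^\sft\cL_{\bv}(f_{\sfs,\bv})^{1/2}\de\sfs
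\lesssim\sqrt{n\sft}$. \qed

\subsection{Proof of Proposition~\ref{prop:slope}}

Let $f^\circ:=-\sigma\<\bSigma_t^{-1}\bv,\cdot\>$ and
$\sfr_{\bv}:=\sfz_{\bv}-\cS f^\circ$. Then $\|f^\circ\|_\cH^2\lesssim d$ and
$\|\sfr_{\bv}\|_{\hpi}\lesssim1$. We first show that for all $\sfs>0$,
\begin{equation}\label{eq:residual}
 \|e^{-\sfs\hK}\sfz_{\bv}-\sfr_{\bv}\|_{\hpi}\lesssim\varepsilon(\sfs).
\end{equation}
The left side is at most
$\|e^{-\sfs\hK}\cS f^\circ\|_{\hpi}+\|(1-e^{-\sfs\hK})\sfr_{\bv}\|_{\hpi}$. The
first term is $O(\sqrt{d/\sfs})$, because
$\|e^{-\sfs\hK}\cS\|_\op\le\sfs^{-1/2}$. Next,
\[
 \hE\sfr_{\bv}=\sigma\rho\<\bSigma_t^{-1}\bv,\bar\bx\>,\qquad
 \hE[\sfr_{\bv}\bu]=\sigma\rho^2(\widehat\bSigma-\bSigma)\bSigma_t^{-1}\bv,
\]
and both are $O(\sqrt{d/n})$. Moreover
$\hE(b+\<\bw,\bu\>)^2\ge(b+\rho\<\bw,\bar\bx\>)^2+\sigma^2\|\bw\|^2
\gtrsim b^2+\|\bw\|^2$. Hence
$\|\proj_{\rm aff}\sfr_{\bv}\|_{\hpi}\lesssim\sqrt{d/n}
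\lesssim(d/n)^{1/4}\le\varepsilon(\sfs)$. For
$w:=(1-\proj_{\rm aff})\sfr_{\bv}$, (E4) gives
\[
 \|(1-e^{-\sfs\hK})w\|_{\hpi}^2\le\sfs\|\cS^*w\|_\cH^2
 \lesssim\sfs\,(d^{-q-1/2}+n^{-1}).
\]
This proves~\eqref{eq:residual}. With $f=f_{\sft_t,\bv}$, integration by parts
gives
\[
 \sigma(\bPsi_t+\sigma\bSigma_t^{-1})\bv=\hE[\bz\,\cS(f-f^\circ)],\qquad
 \sigma\bPsi_t\bv+\bv=\hE[\bz\,(\cS f-\sfz_{\bv})].
\]
By Bessel's inequality the first vector has norm at most
$\|\sfr_{\bv}-e^{-\sft_t\hK}\sfz_{\bv}\|_{\hpi}$, and the second has norm at most
$\cL_{\bv}(f)^{1/2}$. \qed

\section{Reverse process dynamics: the upper bound}\label{app:upper}

\subsection{The trained denoiser under a Gaussian measure}

The next lemma is uniform over $\cG_R$. This is needed because $\gamma_\tau$
depends on the data.

\begin{lemma}\label{lem:key}
Under Assumptions~\ref{ass:scaling}--\ref{ass:high}, fix $t$ and suppose that
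$\delta^2:=\Delta_i(\sft_t)\le1$ for some $i\le3$. Then for every
$\gamma=\cN(\bmm,\bC)\in\cG_R$,
\begin{itemize}
\item[\rm(i)] $\|\hf_t-\proj_\gamma\hf_t\|_\gamma\le C_R\,\delta$;
\item[\rm(ii)] $\|\E_\gamma\nabla\hf_t-\bPsi_t\|_\op\le Cd^{-1/2}+C_R\,\delta$;
\item[\rm(iii)] $\|\E_\gamma\hf_t\|\le C(1+\|\bmm\|+\|\bC\|_\op^q)+C_R\,\delta$.
\end{itemize}
If instead of Assumption~\ref{ass:high} we have $h(0)=0$ and $\sft_t\le nd$, the
same holds for $\delta^2:=\sft_t/d^q\le1$, with $Cd^{-1/2}$ replaced by $C$ in
{\rm(ii)}.
\end{lemma}

\begin{proof}
Fix a unit $\bv$. Write $\sft=\sft_t$, $f=f_{\sft,\bv}$, $a=a_{\sft,\bv}$ and
$N=\|f\|_\cH$, so that $N^2\lesssim\sft\wedge n$. Let $\bM_j$ be the moments of
$\mu$. Decompose
\[
 f=W_0+\<\bW_1,\cdot\>+g+f^{>J},\qquad
 g(\bx):=\sum_{j=k}^J\<\bW_j,\bx^{\otimes j}\>.
\]
For $i\le2$ we have $N\lesssim\delta d^{(q+1)/2}$. For $i=3$ we have
$N\lesssim d^{L/2}$ and $\delta\ge d^{-1/2}$. In all cases
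$Nd^{-J/4}\lesssim\delta/\sqrt d$. By Lemma~\ref{lem:moments}(c)
and~\eqref{eq:basic}, the tail $f^{>J}$ contributes $O(\delta/\sqrt d)$ to $L^2$
norms and averaged derivatives under $\mu$, and $O_R(\delta/\sqrt d)$ under
$\gamma$. This is within all the claimed bounds.

\paragraph*{Reductions.} By \eqref{eq:trivial} and (E2),
\begin{equation}\label{eq:anchor}
 |\E_\mu f|\lesssim1,\qquad
 \|\E_\mu\nabla f-\bPsi_t\bv\|\lesssim N/\sqrt{nd}\lesssim d^{-1/2}.
\end{equation}
We will prove
\begin{equation}\label{eq:slopeg}
 \|\E_\mu\nabla g\|\lesssim\delta,\qquad \|\E_\gamma\nabla g\|\lesssim_R\delta.
\end{equation}
Together with~\eqref{eq:anchor}, this gives (ii) and $\|\bW_1\|\lesssim1$. Then
(iii) follows from
\begin{equation}\label{eq:meang}
 |W_0|+|\E_\gamma g|\le C(1+\|\bC\|_\op^q)+C_R\delta.
\end{equation}
For (i) we sum over an orthonormal basis of vectors $\bv$ the bound
\begin{equation}\label{eq:chaos}
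 \|g-\proj_\gamma g\|_\gamma^2\lesssim_R\sum_{s=2}^J\|\E_\gamma\nabla^sg\|^2,
\end{equation}
which comes from the Hermite expansion. Wick's formula gives
\begin{equation}\label{eq:wick}
 \E_\gamma\nabla^sg=\sum_{j=k}^J\ \sum_{2p+l=j-s}\frac{j!}{2^p\,p!\,l!}\,
 \bW_j[\bC^{\otimes p}\otimes\bmm^{\otimes l}].
\end{equation}
Each term has norm $O_R(d^{p/2}\|\bW_j\|)$.

\paragraph*{The cases $i=2$ and $i=3$.} We claim that
\begin{equation}\label{eq:small}
 \|\bW_j\|\lesssim\delta\,d^{-\lfloor j/2\rfloor/2},\qquad k\le j\le J.
\end{equation}
For $i=2$ this follows from~\eqref{eq:basic}, since $N\lesssim\delta d^{q/2}$ and
$\lceil j/2\rceil\ge q$.

For $i=3$ put $w_j:=d^{j/4}\|\bW_j\|$. We show $w_s\lesssim\delta$ by downward
induction on $s=J,\dots,2$. If $d^s>\sft$, then
$w_s\lesssim\sqrt n\,d^{-s/4}\le\sqrt n\,\sft^{-1/4}\le\delta$. Now let
$d^s\le\sft$, so that $s\le L$. The tensor $\sigma^s\E_{\hmu}\nabla^sf$ is the
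correlation of $\cS f$ with the $s$-th Hermite tensor of $\bz$. Since $s\ge2$,
this Hermite tensor is orthogonal to $\sfz_{\bv}$. Hence
$\|\E_{\hmu}\nabla^sf\|\lesssim\cL_{\bv}(f)^{1/2}\lesssim\sqrt{n/\sft}$, and (E2)
gives $\|\E_\mu\nabla^sf\|\lesssim\sqrt{n/\sft}+d^{-s/2}$. On the other hand,
\[
 \E_\mu\nabla^sf=s!\,\bW_s+\sum_{s<j\le J}\frac{j!}{(j-s)!}\bW_j[\bM_{j-s}]
 +O(\sqrt n\,d^{-J/4}),
\]
and $\|\bM_{j-s}\|\lesssim d^{(j-s)/4}$. Multiplying by $d^{s/4}\le\sft^{1/4}$,
we obtain
\[
 w_s\lesssim\sqrt n\,\sft^{-1/4}+d^{-s/4}+\sum_{s<j\le J}w_j+d^{(3L-J)/4}
 \lesssim\delta .
\]
This proves~\eqref{eq:small}.

In~\eqref{eq:wick} we have $p\le\lfloor j/2\rfloor$, and
$p\le\lfloor j/2\rfloor-1$ if $s\ge2$. So $\|\E_\gamma\nabla^sg\|$ is
$O_R(\delta)$ for $s\le1$ and $O_R(\delta/\sqrt d)$ for $s\ge2$. By
Lemma~\ref{lem:moments}(a), $|\E_\mu g|+\|\E_\mu\nabla g\|\lesssim\delta$. Then
$|W_0|\lesssim1$ by~\eqref{eq:anchor}. This gives \eqref{eq:slopeg},
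\eqref{eq:meang} and (i).

The last assertion of the lemma is proved like the case $i=2$, with $N^2\le\sft$
from~\eqref{eq:trivial}. There $W_0=0$, so the first bound in~\eqref{eq:anchor}
is not needed, and in the second $N/\sqrt{nd}\le1$.

\paragraph*{The case $i=1$: the leading contractions.} Put $\bar a:=\hE a$. By
Proposition~\ref{prop:norms},
\begin{equation}\label{eq:case1}
 N\lesssim\delta\,d^{(q+1)/2},\qquad
 |\bar a|\le V\|a\|_{\hpi}\lesssim\delta\,d^{q+1/2}.
\end{equation}
The term $(j,s,l)$ of~\eqref{eq:wick} has norm $O_R(Nd^{-(j+s+l)/4})$, and
$j+s+l$ is even. So it is $O_R(Nd^{-(q+2)/2})=O_R(\delta/\sqrt d)$ if
$j+s+l\ge2q+4$, which suffices when $s\ge2$. It is $O_R(\delta)$ if
$j+s+l\ge2q+2$, which suffices when $s\le1$. Define
\[
 \bQ_2:=\bW_{2q}[\bC^{\otimes(q-1)}],\qquad
 \bQ_3:=\bW_{2q-1}[\bC^{\otimes(q-2)}]\ \text{ for odd }k,\qquad
 \bQ_3:=0\ \text{ for even }k.
\]
Since $j\ge k\ge2q-1$, the remaining terms are, up to positive constants,
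\begin{equation}\label{eq:list}
 s=3:\ \bQ_3;\qquad s=2:\ \bQ_2,\ \bQ_3[\bmm];\qquad s=1:\ \bQ_3[\bC];\qquad
 s=0:\ \<\bQ_2,\bC\>,\ \<\bQ_3[\bC],\bmm\>.
\end{equation}
Let $\omega(\bu):=\<\bu,\bC\bu\>/d$ and $\bar\omega:=\Tr(\bC\bSigma_t)/d$. We
claim that for $2\le s\le r$ and $p:=q+1-s$,
\begin{equation}\label{eq:Q}
 \bQ_s=\alpha_{2q+2-s}\,d^{-q-1}\,\bar a\,\bar\omega^{p}\,\bM_s
 +O_R(\delta/\sqrt d).
\end{equation}
Let $\bA$ be a symmetric unit tensor of order $s$. By~\eqref{eq:dual},
\begin{equation}\label{eq:Qdual}
 \<\bQ_s,\bA\>=\alpha_{2q+2-s}\,d^{-q-1}\,
 \hE\bigl[a\,\omega^p\,\<\bA,\bu^{\otimes s}\>\bigr].
\end{equation}
Write $\<\bA,\bu^{\otimes s}\>=\ell(\bu)+\chi(\bu)$, where
$\ell(\bu):=\<\bA,\bM_s\>+\<\bb,\bu\>$ and $\bb:=s\bA[\bM_{s-1}]$. Here $\bb=0$
if $s=2$, and $|\<\bA,\bM_s\>|+\|\bb\|\lesssim\sqrt d$. Both $\chi$ and
$\nabla\chi$ have mean zero under $\mu$. So~\eqref{eq:poincare} gives
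\[
 \|\chi\|_\mu\lesssim1,\qquad \|\ell\|_{L^4(\mu)}\lesssim\sqrt d,\qquad
 \|\omega-\bar\omega\|_{L^4(\mu)}\lesssim_Rd^{-1/2}.
\]
At typical points $\omega=O_R(1)$, and therefore
\[
 \bigl|\omega^p\<\bA,\bu^{\otimes s}\>-\bar\omega^p\ell\bigr|
 \lesssim_R|\chi|+|(\omega-\bar\omega)\ell| .
\]
The polynomials $\chi$ and $(\omega-\bar\omega)\ell$ have degree at most $s\le r$
and $L^2(\mu)$ norm $O_R(1)$. By (E3), the left side has $L^2(\hmu)$ norm
$O_R(V)$. Its contribution to~\eqref{eq:Qdual} is $O_R(\delta/\sqrt d)$
by~\eqref{eq:case1}. Finally, $\hE[a\ell]=\bar a\<\bA,\bM_s\>+d\<\bb,\bW_1\>$
by~\eqref{eq:dual}. The last term is present only if $s=3$, in which case
$q\ge2$. Since $\|\bW_1\|\le N/\sqrt d$, it contributes
$O_R(Nd^{-q})=O_R(\delta/\sqrt d)$. This proves~\eqref{eq:Q}.

\paragraph*{The case $i=1$: conclusion.} By \eqref{eq:chaos}, \eqref{eq:list}
and~\eqref{eq:Q},
\[
 \|g-\proj_\gamma g\|_\gamma^2\lesssim_R\delta^2/d+\bar a^2d^{-2q-1}.
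\]
The map $\bv\mapsto\bar a$ is a linear functional. So the sum of $\bar a^2$ over
an orthonormal basis equals its maximum over unit vectors, which is
$O(\delta^2d^{2q+1})$ by~\eqref{eq:case1}. This proves (i).

For unit $\bw$ we have
$\<\bM_3[\bC],\bw\>=d\,\Cov_\mu(\omega,\<\bw,\bu\>)=O_R(\sqrt d)$. Hence
$\|\bQ_3[\bC]\|\lesssim_R\delta$ by \eqref{eq:Q} and~\eqref{eq:case1}. This
proves the second bound in~\eqref{eq:slopeg}. It also gives
\begin{equation}\label{eq:gammamean}
 |\E_\gamma g|\le C\alpha_{2q}d^{-q}|\bar a|\,\|\bC\|_\op^q+C_R\delta,
\end{equation}
because $\<\bM_2,\bC\>=d\bar\omega$ and $\bar\omega\lesssim\|\bC\|_\op$.

To treat $\mu$, take $\bC=\bSigma_t$ in the definitions of $\bQ_s$ and
$\bar\omega$. The constants then do not depend on $R$, and
$\bar\omega\ge\sigma^4$. Consider $\E_\mu\nabla g=\sum_jj\bW_j[\bM_{j-1}]$ and
$\E_\mu g=\sum_j\<\bW_j,\bM_j\>$. By Lemma~\ref{lem:moments}(a), the terms with
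$j\ge2q$ in the first sum and $j\ge2q+1$ in the second are
$O(Nd^{-(q+1)/2})=O(\delta)$. In the other terms we use
Lemma~\ref{lem:moments}(b), with errors of the same size. For some positive
constants $c,c',c''$ this gives
\[
 \E_\mu\nabla g=c\,\bQ_3[\bSigma_t]+O(\delta),\qquad
 \E_\mu g=c'\<\bQ_2,\bSigma_t\>+c''\<\bQ_3,\bM_3\>+O(\delta).
\]
The first identity completes~\eqref{eq:slopeg}. The second, with~\eqref{eq:Q} and
$W_0=\alpha_0\bar a$, gives
\[
 \E_\mu f=\bar a\Bigl(\alpha_0+c'\alpha_{2q}d^{-q}\bar\omega^q
 +\mathbf 1_{k\text{ odd}}\,c''\alpha_kd^{-q-1}\bar\omega^{q-2}\|\bM_3\|^2\Bigr)
 +O(\delta).
\]
The three terms in the bracket are nonnegative. Since $|\E_\mu f|\lesssim1$, we
get $|\bar a|(\alpha_0+\alpha_{2q}d^{-q})\lesssim1$. Together
with~\eqref{eq:gammamean}, this proves~\eqref{eq:meang}.
\end{proof}

\subsection{Change of measure}

Suppose that~\eqref{eq:ode} has a solution with values in some $\cG_R$. Let
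$\widetilde\E$ be the expectation under $\widetilde\P$, let $\bB$ be its driving
Brownian motion, and define
\[
 \bm R_\tau:=\hS_{T-\tau}-\proj_{\gamma_\tau}\hS_{T-\tau},\qquad
 \mathcal M:=\sqrt2\int_0^{\bar\tau}\<\bm R_\tau(\by_\tau),\de\bB_\tau\>,\qquad
 \mathcal I:=\int_0^{\bar\tau}\|\bm R_\tau\|_{\gamma_\tau}^2\,\de\tau .
\]
Then $\widetilde\E\mathcal M=0$ and $\widetilde\E\mathcal M^2=2\mathcal I$.

\begin{lemma}\label{lem:girsanov}
We have $\KL(\widetilde\P\,\|\,\widehat\P)=\mathcal I$. For every bounded
functional $F$ of the path,
\[
 \bigl|\E_{\widehat\P}F-\widetilde\E F-\widetilde\E[F\mathcal M]\bigr|
 \le2\|F\|_\infty\,\mathcal I .
\]
\end{lemma}

\begin{proof}
Let $Z:=\exp(\mathcal M-\int_0^{\bar\tau}\|\bm R_\tau(\by_\tau)\|^2\de\tau)$. On
a ball both drifts are bounded and Lipschitz. Girsanov's theorem for the stopped
processes shows that $\widehat\P=Z\cdot\widetilde\P$ on paths that stay in the
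open ball. Letting the radius grow, the same holds on all paths that do not
explode. These paths carry $\widetilde\P$, and $Z>0$ almost surely, so the KL
divergence is $-\widetilde\E\log Z=\mathcal I$.

Let $\zeta:=1-\widetilde\E Z$ be the probability of explosion. The variable
$Z-1-\log Z$ is nonnegative and has mean $\mathcal I-\zeta$. The variable
$\mathcal M-\log Z$ is nonnegative and has mean $\mathcal I$. Hence
$\widetilde\E|Z-1-\mathcal M|\le2\mathcal I-\zeta$. The exploding paths
contribute at most $\zeta\|F\|_\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We have $|f(\bx)|\le\|f\|_\cH\,h(\|\bx\|^2/d)^{1/2}$. So for fixed $R$ and large
$d$, the right side of~\eqref{eq:ode} is bounded and Lipschitz in $(\bmm,\bC)$ on
$\cG_R$, uniformly in $\tau$, and measurable in $\tau$. The system therefore has
a unique solution until it reaches the boundary of $\cG_R$.

Suppose $\Delta\le1$ and $C_R\sqrt\Delta\le1$. By Lemma~\ref{lem:key} and
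$\|\bPsi_t\|_\op\le1/\sigma_{t_0}$, up to that time
\[
 \|\bG_\tau\|_\op\le K,\qquad
 \|\dot\bmm_\tau\|\le K(1+\|\bmm_\tau\|+\|\bC_\tau\|_\op^q),
\]
where $K$ does not depend on $R$. Variation of constants gives
$e^{-2KT}\bI_d\preceq\bC_\tau\preceq(1+2T)e^{2KT}\bI_d$. Gr\"onwall's inequality
then bounds $\|\bmm_\tau\|$ by a constant that does not depend on $R$. So
$\gamma_\tau\in\cG_{R_0}$ for some $R_0$ independent of $R$. Take $R=2R_0$ and
$c=\min(1,C_R^{-2})$. The solution never reaches the boundary, and so it exists
on $[0,\bar\tau]$. Lemma~\ref{lem:girsanov} and Lemma~\ref{lem:key}(i)
give~\eqref{eq:main}, and Lemma~\ref{lem:key}(ii) completes~\eqref{eq:main2}. The
last assertion follows in the same way from the last assertion of
Lemma~\ref{lem:key}. \qed

\section{Reverse process dynamics: proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Here $\bSigma_t=\bI_d$ and $\sft=\eta\tG$. Constants do not depend on $\eta$, and
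$d$ is large depending on $\eta$. The condition $n\ge\eta^{-4}d^{\beta_k}$ gives
\[
 \eta^{-2}d/\sqrt2\le\tG\le n\wedge d^{q+1/2}.
\]
So Assumption~\ref{ass:high} holds, $\varepsilon(\sft)\lesssim\sqrt\eta$, and
$\Delta_1(\sft)\le\eta^2+d^{-1/2}\le2\eta^2$. For small $\eta_0$,
Theorem~\ref{thm:upper} gives $\mathcal I\lesssim\eta^2$ and
$\TV(\pgen,\gamma_{\bar\tau})\lesssim\eta$. This is the upper bound.

By \eqref{eq:main2} and Proposition~\ref{prop:slope},
$\|\bG_\tau+\bI_d\|_\op\lesssim\sqrt\eta$. Let $\bPhi_\tau$ be the transition
matrix of $\dot\by=\bG\by$ from time $\tau$ to time $\bar\tau$. Gr\"onwall's
inequality gives
\begin{equation}\label{eq:scalar}
 \|\bC_\tau-\bI_d\|_\op+\|\bPhi_\tau-e^{-(\bar\tau-\tau)}\bI_d\|_\op
 \lesssim\sqrt\eta .
\end{equation}
A subscript $j$ now refers to $\bv=\be_j$. We have $\sfr_j=\sigma u_j-z_j$, and
integrating~\eqref{eq:residual} gives
\begin{equation}\label{eq:afrozen}
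 \|a_j-\sft\,\sfr_j\|_{\hpi}\lesssim\sqrt\eta\,\sft .
\end{equation}

\subsection{The test tensor}

\begin{lemma}\label{lem:test}
With probability at least $1-Cd^{-2}$ there is a symmetric unit tensor $\bU$ of
order $r+1$ with the following property. Let $\bU_j:=\bU[\be_j]$ and
$P_j(\bu):=\<\bU_j,\bu^{\otimes r}\>$. Then for all $t\in[t_0,T]$,
\[
 \|P_j\|_\mu\lesssim\|\bU_j\|,\qquad \sum_{j=1}^d\hE[\sfr_jP_j]\ge c\,V\sqrt d .
\]
\end{lemma}

\begin{proof}
Integration by parts in $\bz$ gives
$\hE[\sfr_jP_j]=\sigma\,\hE[u_jP_j-\partial_jP_j]$.

Suppose $n>d^r$, so that $V\le\sqrt2$ and $\kappa\ne0$. Take
$\bU:=\operatorname{sign}(\kappa)\,d^{-1/2}\sum_j\be_j^{\otimes(r+1)}$. Then
$P_j=\pm d^{-1/2}u_j^r$, which gives the first bound. Let $\He_l$ be the monic
Hermite polynomials. For $r\in\{2,3\}$,
\[
 u^{r+1}-ru^{r-1}=\He_{r+1}(u)+\tbinom r2\He_{r-1}(u),\qquad
 \E_z\He_l(\rho x+\sigma z)=\rho^l\He_l(x).
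\]
Let $H_l$ be the average of $\He_l$ over the $nd$ entries of the data. The sum in
the lemma equals
$\operatorname{sign}(\kappa)\,\sigma\sqrt d\,
\bigl(\rho^{r+1}H_{r+1}+\binom r2\rho^{r-1}H_{r-1}\bigr)$. We have
$\E H_{r+1}=\kappa$ and $\E H_{r-1}=0$, and both variances are $O(1/(nd))$.
Chebyshev's inequality gives the second bound.

Suppose $n\le d^r$, so that $V^2\le2d^r/n$. Let $\bY_i$ be
$\bx_i^{\otimes(r+1)}$ with every entry that has a repeated index set to zero.
Put $\bar\bY:=n^{-1}\sum_i\bY_i$ and $\bU:=\bar\bY/\|\bar\bY\|$. Each $P_j$ is
multilinear and does not involve $u_j$. So $\|P_j\|_\mu^2=r!\|\bU_j\|^2$, and the
sum in the lemma equals
$\sigma\hE\<\bU,\bu^{\otimes(r+1)}\>=\sigma\rho^{r+1}\|\bar\bY\|$. By (E1),
\[
 \|\bY_i\|^2\ge\|\bx_i\|^{2r+2}
 -\tbinom{r+1}2\|\bx_i\|_\infty^2\|\bx_i\|^{2r}\ge d^{r+1}/2 .
\]
The variables $\<\bY_i,\bY_l\>$, $i<l$, are centered and uncorrelated, with
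variance $O(d^{r+1})$. By Chebyshev's inequality,
$|\sum_{i\ne l}\<\bY_i,\bY_l\>|\le nd^{r+1}/4$ outside an event of probability
$O(d^{-r-1})$. Then $\|\bar\bY\|^2\ge d^{r+1}/(4n)\ge V^2d/8$.
\end{proof}

Let $\bD_\tau$ be the tensor of order $r+1$ whose $j$-th slice is
$\E_{\gamma_\tau}\nabla^rf_j$, at diffusion time $T-\tau$. We claim that
\begin{equation}\label{eq:D}
 \|\bD_\tau\|\lesssim\eta,\qquad \<\bU,\bD_\tau\>\ge c\,\eta .
\end{equation}
The first bound follows from Lemma~\ref{lem:key}(i) and~\eqref{eq:basic}, since
$r\ge2$. For the second, note that the only nonzero term of~\eqref{eq:list} with
$s=r$ is $\bQ_r$. All other contributions to $\E_{\gamma_\tau}\nabla^rf_j$,
including the tail, are $O(\sqrt\sft\,d^{-(q+2)/2})=O(d^{-3/4})$. Also
$\sum_j\|\bU_j\|\le\sqrt d$. With $p=(k-r)/2$, identity~\eqref{eq:Qdual}
therefore gives
\[
 \<\bU,\bD_\tau\>=\frac{k!\,\alpha_k}{2^p\,p!}\,d^{-q-1}
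 \sum_j\hE[a_j\,\omega^pP_j]+O(d^{-1/4}).
\]
By~\eqref{eq:scalar}, $\omega^p=1+O(\sqrt\eta)$ at typical points. By (E3),
$\sum_j\|P_j\|_{\hmu}\lesssim V\sqrt d$. Using $\|a_j\|_{\hpi}\le\sft$,
\eqref{eq:afrozen} and Lemma~\ref{lem:test}, we find
\[
 \sum_j\hE[a_j\,\omega^pP_j]\ge(c-C\sqrt\eta)\,\sft\,V\sqrt d .
\]
Since $\sft Vd^{-q-1/2}=\eta$, this proves~\eqref{eq:D} for small $\eta_0$.

\subsection{The response of the output}

We use standard facts about Wick powers and hypercontractivity~\cite{Jan97}. Let
$\bm H_{\tau,s}(\by)$ be the $s$-th Wick tensor power of $\by-\bmm_\tau$ under
$\gamma_\tau$, and define
\[
 F_\tau(\by):=\bigl\<(\bPhi_\tau^\sT)^{\otimes(r+1)}\bU,\
 \bm H_{\tau,r+1}(\by)\bigr\>,\qquad F:=F_{\bar\tau}.
\]
Write $\gamma:=\gamma_{\bar\tau}$. The function $F$ lies in the Wiener chaos of
order $r+1\ge3$ of $\gamma$, and $\|F\|_{L^4(\gamma)}\lesssim1$.

Under $\widetilde\P$, the vector $\by_{\bar\tau}-\bmm_{\bar\tau}$ is the sum of
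$\bPhi_\tau(\by_\tau-\bmm_\tau)$ and a centered Gaussian vector independent of
the past. So $F_\tau(\by_\tau)$ is the conditional expectation of
$F(\by_{\bar\tau})$ given the path up to time $\tau$. By It\^o's formula,
$\de F_\tau(\by_\tau)=\sqrt2\<\nabla F_\tau(\by_\tau),\de\bB_\tau\>$. Use
$\E_{\gamma_\tau}[\varphi\,\bm H_{\tau,r}]
=\bC_\tau^{\otimes r}\E_{\gamma_\tau}\nabla^r\varphi$ and the It\^o isometry to
obtain
\begin{align*}
 \widetilde\E[F(\by_{\bar\tau})\mathcal M]
 &=2\int_0^{\bar\tau}\E_{\gamma_\tau}\<\nabla F_\tau,\bm R_\tau\>\,\de\tau\\
 &=\int_0^{\bar\tau}\frac{2(r+1)}{\sigma_{T-\tau}}
 \bigl\<(\bI_d\otimes\bC_\tau^{\otimes r})(\bPhi_\tau^\sT)^{\otimes(r+1)}\bU,\
 \bD_\tau\bigr\>\,\de\tau .
\end{align*}
By \eqref{eq:scalar} and~\eqref{eq:D}, the inner product is
$e^{-(r+1)(\bar\tau-\tau)}\<\bU,\bD_\tau\>+O(\eta^{3/2})$. Hence
$\widetilde\E[F(\by_{\bar\tau})\mathcal M]\ge c_1\eta$ for a constant $c_1>0$, if
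$\eta_0$ is small.

For $K\ge1$ let $F^K:=F\,\mathbf 1_{|F|\le K}$, with $F^K(\infty):=0$. Then
$\|F-F^K\|_\gamma\le\|F\|_{L^4(\gamma)}^2/K\lesssim1/K$. Lemma~\ref{lem:girsanov}
and $\widetilde\E\mathcal M^2\lesssim\eta^2$ give
\begin{equation}\label{eq:shift}
 \E_{\pgen}F^K-\E_\gamma F^K\ge c_1\eta-C\eta/K-CK\eta^2 .
\end{equation}

\subsection{No other Gaussian produces this shift}

Let $\gamma'$ be any Gaussian law with $\TV(\pgen,\gamma')\le\eta$; for the others
there is nothing to prove. Then $\TV(\gamma,\gamma')\le C\eta<1$. So $\gamma'$ is
nondegenerate, and $\ell:=\log(\de\gamma'/\de\gamma)$ is a polynomial of degree
at most two. We need the known fact that total variation controls $\ell$
(compare~\cite{DMR18}), and include its short proof.

Hypercontractivity and the Paley--Zygmund inequality give
$\gamma(|\ell|\ge\|\ell\|_\gamma/2)\ge c$. Since
$|e^x-1|\ge\frac12\min(1,|x|)$,
\[
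 2\TV(\gamma,\gamma')=\E_\gamma|e^\ell-1|\gtrsim\min(1,\|\ell\|_\gamma).
\]
So $\|\ell\|_\gamma\lesssim\eta$ for small $\eta_0$. In coordinates $\bm\xi$ that
make $\gamma$ standard, write
$\ell-\E_\gamma\ell=\<\bb,\bm\xi\>+\frac12(\<\bm\xi,\bA\bm\xi\>-\Tr\bA)$. Then
$\|\bb\|^2+\frac12\|\bA\|^2\lesssim\eta^2$. Since $\E_\gamma e^\ell=1$,
\[
 \E_\gamma|e^\ell-1-\ell|=-\E_\gamma\ell
 =\tfrac12\<\bb,(\bI_d-\bA)^{-1}\bb\>-\tfrac12\log\det(\bI_d-\bA)
 -\tfrac12\Tr\bA\lesssim\eta^2 .
\]
The function $F$ is orthogonal to $\ell$ in $L^2(\gamma)$. Therefore
\[
 |\E_{\gamma'}F^K-\E_\gamma F^K|
 \le|\E_\gamma[(F^K-F)\ell]|+K\,\E_\gamma|e^\ell-1-\ell|
 \le C\eta/K+CK\eta^2 .
\]
Subtracting this from~\eqref{eq:shift}, with a common constant $C$, gives
\[
 2K\,\TV(\pgen,\gamma')\ge c_1\eta-2C\eta/K-2CK\eta^2 .
\]
Choose $K:=\max(1,8C/c_1)$ and then $\eta_0\le c_1/(8CK)$. We obtain
$\TV(\pgen,\gamma')\ge c_1\eta/(4K)$. \qed

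\end{document}
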